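# COUNTING THE FUNCTIONAL CONSTRAINTS THAT CORRESPOND TO A SYMMETRIC CONSTRAINT FOR CLASSIFICATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

UDC 519.1

*For every permutation group of degree n we find, to within O(n²), the logarithm of the number of functional subcategories of its symmetric category: it is ln n times a maximum directed cut. For groups whose point stabilizers are conjugate and have a fixed index in their normalizers, we find the number itself asymptotically as the number of orbits grows. This includes the total number of functional categories.*

In the algebraic approach to classification [1], prior knowledge about objects and classes is expressed by universal constraints, among them symmetric and functional constraints [2]. Every functional constraint has a symmetry group. Zorin [3] described, under a completeness condition, the functional constraints that share a group. We ask how many such constraints there are when this condition is dropped, and what a typical one looks like.

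Let $S$ be the set of $n$ pairs (class, object), which we call positions. A functional signature $\varphi$ assigns to each position $a$ a label $\lambda(a)$ and a tuple $S_a=(s(a,1),s(a,2),\dots)$ of distinct positions. Positions with equal labels have tuples of equal length. The signature defines the mappings of matrices $X$ whose output at $a$ has the form $F_{\lambda(a)}(X_{s(a,1)},X_{s(a,2)},\dots)$. We also regard $S_a$ as a set. For $\lambda(a)=\lambda(c)$, let $\theta_{ac}:S_a\to S_c$ be the bijection $s(a,i)\mapsto s(c,i)$. The admissibility conditions of [2, 3], under which these mappings form a category, then read:

(1) $a\in S_a$, and $x\in S_a$ implies $S_x\subseteq S_a$;

(2) $\theta_{ac}(a)=c$;

(3) if $y=\theta_{ac}(x)$, then $\lambda(x)=\lambda(y)$ and $\theta_{xy}$ is the restriction of $\theta_{ac}$ to $S_x$.

The group $\sigma_\varphi$ consists of the permutations $g$ of $S$ such that

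(4) $\lambda(ga)=\lambda(a)$ and $g$ agrees with $\theta_{a,ga}$ on $S_a$, for all $a$.

The functional category lies in the symmetric category of a group $\sigma$ exactly when $\sigma\subseteq\sigma_\varphi$ [2]. In this case we call $\varphi$ $\sigma$-invariant.

The category is unchanged if the labels are renamed, or if all tuples with one label are reordered in the same way (transformation 1 of [3]). Conversely, it determines the sets $S_a$ (the entries on which an output can depend), the partition by labels (through the constant mappings), and the maps $\theta_{ac}$ (through the mappings that copy entries). From now on "signature" means an admissible signature up to these two changes, so that counting signatures is counting functional categories.

Let $N(\sigma)$ be the number of $\sigma$-invariant signatures, and let $E(\sigma)$ be the number with $\sigma_\varphi=\sigma$. We call $\sigma$ realizable if $E(\sigma)>0$. Then $E(\sigma)$ is the size of a $\sigma$-equivalence class in the sense of [3].

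In the signatures treated in [3], any two tuples are disjoint or equal as sets, and no label belongs to just one position. The description given there implies that at most $2^{n/2}$ of them have a given group. At the other extreme, signatures with pairwise different labels are quasiorders. By the results of Kleitman and Rothschild [4] and Erné [5], there are $2^{n^2/4+o(n^2)}$ of these, and almost all have three levels. Enumeration with a prescribed automorphism group has been studied for graphs [6] and Cayley digraphs [7]. We know of no earlier enumeration of general admissible signatures.

We prove that $\ln N(\sigma)=\mu(\sigma)\ln n+O(n^2)$ for every $\sigma$, with $\mu$ defined below. The same formula holds for $E(\sigma)$ if $\sigma$ is realizable and its stabilizers form $O(n/\ln n)$ conjugacy classes, and it can fail without such a restriction. When the stabilizers are conjugate and have a fixed index in their normalizers, we obtain an asymptotic formula with exponentially small relative error. In particular, there are $n^{n^2/4+o(n^2)}$ functional categories, and almost all have two levels.

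**Definition 1.** Let $St_a$ be the stabilizer of $a$ in $\sigma$, and let $D_a$ be the set of positions fixed by $St_a$. For a union $B$ of orbits, put
$$\operatorname{cut}(B)=\sum_a|D_a\cap B|,$$
where $a$ runs over representatives of the orbits outside $B$. Put $\mu(\sigma)=\max_B\operatorname{cut}(B)$.

The number of equivariant maps from the orbit $\sigma a$ to an orbit $O$ is $|D_a\cap O|$. Thus $\mu(\sigma)$ is the maximum directed cut in the multigraph of these maps. For a $\sigma$-invariant signature we have

(5) $S_a\subseteq D_a$, and $|\sigma x|\le|\sigma a|$ for all $x\in D_a$.

The group $\sigma$ is realizable if and only if

(6) every permutation that agrees on each $D_a$ with some element of $\sigma$ belongs to $\sigma$.

Necessity follows from (4) and (5). For sufficiency, take the orbits as labels and the sets $D_a$, ordered compatibly with $\sigma$, as tuples. Criteria of this kind are known for automorphism groups of algebras [8].

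Fix a $\sigma$-invariant signature $\varphi$.

**Definition 2.** The cell of $a$ is $C_a=\{x\in S_a:a\in S_x\}$, and its lower part is $L_a=S_a\setminus C_a$. Positions $a,c$ are twins if $\lambda(a)=\lambda(c)$ and $\theta_{ac}$ fixes $L_a$ pointwise. A set $V$ is closed if $S_x\subseteq V$ for all $x\in V$. An embedding of a closed set $V$ is a label-preserving injection $\psi:V\to S$ that agrees with $\theta_{x,\psi(x)}$ on $S_x$ for every $x\in V$.

The cells partition $S$, and embeddings take cells onto cells. Lower parts are closed, and the positions in $L_a$ have shorter tuples than $a$. By (5), all positions of a cell have the same stabilizer. Being twins is an equivalence relation preserved by $\sigma$. If $a,c$ are twins, then so are $x$ and $\theta_{ac}(x)$ for every $x\in C_a$.

**Definition 3.** A layer is the union $\sigma C$ of the images of a cell $C$. Two layers are of the same kind if a position of one has the same label as a position of the other. They are in the same family if a position of one is a twin of a position of the other.

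In these two cases *every* position of either layer has, respectively, an equally labeled position or a twin in the other. Hence both relations are equivalences.

Fix a linear order on $S$. List the kinds by nondecreasing tuple length, and the layers within a kind by their least positions. The first layer of a kind is its *founder*. A layer that is not the first of its family is a *copy*. The remaining layers are *free*.

LEMMA 1. Let a layer have least position $c$ and consist of $m$ orbits. Let $C=C_c$, and let $U$ be the union of the preceding layers. The restriction of $\varphi$ to $U\cup\sigma C$ is determined by its restriction to $U$, the cell $C$, and the following data:

a) for a founder, the set $L_c$ and $\lfloor\log_2m\rfloor$ pairs, each consisting of a permutation of $C$ and an embedding of $L_c$;

b) for a free layer, a position $a$ in the founder of its kind, a bijection $C_a\to C$, and an embedding of $L_a$;

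c) for a copy, a position $a$ in the first layer of its family and a bijection $C_a\to C$.

All these embeddings have image $L_c\subseteq U\cap D_c$.

Proof. By (4), it suffices to recover the labels and tuples on $C$. In case b choose $a$ with $\lambda(a)=\lambda(c)$, and in case c choose a twin $a$ of $c$. The data specify $\theta_{ac}$, and (3) gives the labels and tuples on $C$.

In case a the labels on $C$ are new. By (3), every map $\theta_{xy}$ with $x,y\in C$ equals $\theta_{z,\theta_{xy}(z)}$ for each $z\in C$. These maps therefore form a group $\Gamma$ of permutations of $S_c$, which acts semiregularly on $C$. The group $\Gamma$ determines the labels and the maps $\theta$ on $C$.

The elements of $\sigma$ that preserve $C$ induce a subgroup $\Gamma_0\subseteq\Gamma$ with $m$ orbits on $C$. Hence $|\Gamma:\Gamma_0|\le m$, and $\Gamma$ is generated by $\Gamma_0$ and $\lfloor\log_2m\rfloor$ further elements. We record their restrictions to $C$ and $L_c$. Q.E.D.

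The *frame* of $\varphi$ consists of the list of layers, their grouping into kinds and families, the cells $C$, and all the data of Lemma 1 except the embeddings. The sets $L_c$ can be chosen in at most $2^{n^2}$ ways, the bijections of cells in $\exp O(n\ln^2n)$ ways, and the rest in $n^{O(n)}$ ways. Thus

(7) there are at most $\exp O(n^2)$ frames.

To count the signatures with a given frame, we choose the embeddings successively. Each is an embedding of a known set within the part already constructed. Any bound on the number of embeddings that holds for all signatures with this frame therefore bounds the number of choices at that step.

The next lemma is the main tool. It is a quantitative analogue of the classical fact that an extensional well-founded relation is rigid. Part 2 uses the standard device of counting the leaves of a tree by random descent.

LEMMA 2. Let $V$ be a closed set.

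1) Let $B$ be the union of all copies, and let $D\subseteq D_c$ for some position $c$. Fix an embedding of a closed subset $V_0\subseteq V$, possibly empty. The number of its extensions to embeddings of $V$ that take $V\setminus V_0$ into $D$ is at most
$$n^{|B\cap D|}\,(4|\sigma c|)^n.$$

2) Let $\sigma$ be semiregular of order $h$, and let $\xi$ be the number of orbits minus the number of layers. Call a family trivial if it consists of one orbit and its lower parts are nonempty. If the nontrivial families contain $p_1,p_2,\dots$ layers, then the number of embeddings of $V$ is at most
$$2^{h\xi}\prod_i(hp_i)!.$$

Proof. Choose representatives $x_1,x_2,\dots$ of the cells of $V\setminus V_0$ in order of nondecreasing tuple length, taking $V_0=\varnothing$ in part 2. An embedding $\psi$ is determined by the values $\psi(x_i)$, and the values preceding $\psi(x_i)$ determine $\psi$ on $L_{x_i}$.

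If embeddings $\psi,\psi'$ agree on $L_x$, then $\theta_{\psi(x),\psi'(x)}=\psi'\psi^{-1}$ fixes $L_{\psi(x)}$ pointwise. Consequently, *given the preceding values, all possible values of $\psi(x_i)$ are twins.*

1. Mark the indices $i$ with $\psi(x_i)\in B$, in at most $2^n$ ways. There are at most $|B\cap D|$ marked indices, with at most $n$ choices each. At an unmarked index, the value lies in the first layer of a known family. This layer meets $D_c$, so by (5) it has at most $|\sigma c|$ cells, each of size $|C_{x_i}|$. There are therefore at most $(2|\sigma c|)^{|C_{x_i}|}$ choices. Multiplication gives the bound.

2. Distinct positions $y,gy$ of a trivial family are not twins, because $g$ fixes no point of $L_y$. Thus a value in a trivial family is forced.

At every other step, choose uniformly an unused cell of the required family and then a position in that cell. Stop if the choice cannot be completed to an embedding. Each embedding is produced with probability at least the reciprocal of the product, over the nontrivial families, of
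$$M!\prod_C|C|,$$
where $C$ runs over the $M$ cells of the family. That product therefore bounds the number of embeddings.

Write $|C|=h_Cm_C$, where $m_C$ is the number of orbits in $\sigma C$. This layer has $h/h_C$ cells, so $\sum_Ch_C=hp$ in a family of $p$ layers. The number $M!\prod h_C$ counts the ordered transversals of $M$ disjoint sets of sizes $h_C$, and so is at most $(hp)!$. Finally, the product of $m_C$ over all cells is at most $2^{h\xi}$. Q.E.D.

LEMMA 3. For every $\sigma$ we have $\ln N(\sigma)\le\mu(\sigma)\ln n+O(n^2)$.

Proof. Fix a frame, and let $B$ be the union of the copies. A layer outside $B$ with $m$ orbits requires at most $m$ embeddings. The numbers $|D_c\cap B|$ and $|\sigma c|$ are the same for all its positions. By Lemma 2, the logarithm of the number of signatures with this frame is at most
$$\operatorname{cut}(B)\ln n+n\sum_O\ln(4|O|)\le\mu(\sigma)\ln n+2n^2,$$
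where $O$ runs over all orbits. It remains to apply (7). Q.E.D.

LEMMA 4. For every $\sigma$ we have $\ln N(\sigma)\ge\mu(\sigma)\ln n-O(n^2)$.

Proof. Choose $B$ with $\operatorname{cut}(B)=\mu(\sigma)$. Give its positions one common label and tuples $S_x=(x)$.

For a representative $a$ of each remaining orbit, let $\nu_a$ be the largest multiple of $\lceil\sqrt n\rceil$ not exceeding $|D_a\cap B|$. Give $a$ the label $\nu_a$, regarded as different from the label on $B$. Let its tuple consist of $a$ followed by any $\nu_a$ distinct elements of $D_a\cap B$. Since $St_a$ fixes this tuple, the definition extends to the orbit by (4). Conditions (1)–(3) hold.

There are at least $\prod\nu_a!$ choices, and each signature arises at most $(n!)^{\sqrt n+1}$ times. The assertion follows from $\sum\nu_a\ge\mu(\sigma)-n\lceil\sqrt n\rceil$ and the inequality

(8) $\ln\nu!\ge\nu\ln n-n$.

Q.E.D.

LEMMA 5. If $\sigma$ is realizable and its stabilizers form $k$ conjugacy classes, then
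$$\ln E(\sigma)\ge\mu(\sigma)\ln n-O(n^2+kn\ln n).$$

Proof. Say that orbits have the same type if their stabilizers are conjugate. Let $R$ consist of one orbit of each type, and let $R'$ consist of a second orbit of each type that has one. Fix an equivariant map $\pi:S\to R$ that is the identity on $R$ and preserves stabilizers. It is injective on each orbit.

Remove $R\cup R'$ from a maximizing set in Definition 1 and from its complement, obtaining sets $B$ and $A$, respectively. An orbit outside the maximizing set contributes at most $n$ to the cut. So does an orbit $O$ inside it, since $|D_a\cap O|\le|\sigma a|$ by (5). Hence, summing over representatives of the orbits in $A$,

(9) $\sum_a|D_a\cap B|\ge\mu(\sigma)-2kn$.

Give the positions of $B$ one label and one-element tuples. Give each orbit in $R\cup R'$ its own label. For $a\in R$ take the tuple $D_a\cap R$. For $a\in R'\cup A$ take $a$, then the tuple of $\pi(a)$, then an ordering of $D_a\cap B$. All orderings are chosen compatibly with $\sigma$, and those for $R\cup R'$ are fixed once and for all.

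Suppose that a type has $t$ orbits in $A$. Choose their representatives $a$ with the same image under $\pi$, and put $K=|D_a\cap B|!$. If $K\ge2t$, give these orbits a common new label and choose pairwise different orderings for the representatives. Otherwise give the orbits separate new labels.

In either case the type provides at least $K^t/((2n)^tn!)$ different possibilities. The resulting signatures are admissible and $\sigma$-invariant. By (8) and (9), their number satisfies the required bound.

Let $\varphi$ be one of them, and let $\tau\in\sigma_\varphi$. Define $\tau'$ as the permutation that preserves every orbit and satisfies $\pi\tau'=\tau\pi$. On $D_a\cap R=S_{\pi(a)}$ the map $\tau$ agrees with some $g\in\sigma$. For $x\in D_a$ we then have
$$\pi\tau'x=\tau\pi x=g\pi x=\pi gx,$$
so $\tau'x=gx$. By (6), $\tau'\in\sigma$. Replacing $\tau$ by $\tau'^{-1}\tau$, we may assume that $\tau$ fixes $R$ pointwise.

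A position of $R'$ is determined by its label and the entries of its tuple in $R$, so it is fixed. Every position of $B$ occurs in the tuple of a position of $R'$, so it is fixed too. Finally, a position of $A$ is determined by its label and the entries of its tuple after the first. Thus $\tau=1$, and $\sigma_\varphi=\sigma$. Q.E.D.

Since $E(\sigma)\le N(\sigma)$, Lemmas 3–5 give our first result.

THEOREM 1. For every permutation group $\sigma$ of degree $n$,
$$\ln N(\sigma)=\mu(\sigma)\ln n+O(n^2).$$
If $\sigma$ is realizable and its stabilizers form $k$ conjugacy classes, then
$$\ln E(\sigma)=\mu(\sigma)\ln n+O(n^2+kn\ln n).$$
The implied constants are absolute.

For groups of bounded order, $k$ is bounded, and dividing the orbits of the most frequent type in half shows that $\mu(\sigma)$ has order $n^2$. For these groups the first term dominates in both formulas.

**Example 1.** Let $\sigma$ be generated by an involution with $p$ transpositions and $\alpha n$ fixed positions. It is realizable by (6). If $B$ contains $i$ two-element orbits and $j$ fixed positions, then
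$$\operatorname{cut}(B)=(p-i)(2i+j)+(\alpha n-j)j.$$
Maximizing this concave function gives $\ln E(\sigma)=\gamma(\alpha)n^2\ln n+O(n^2)$, where
$$\gamma(\alpha)=\begin{cases}1/8,&0\le\alpha\le1/4,\\ (1-\alpha+2\alpha^2)/7,&1/4\le\alpha\le3/5,\\ (1+\alpha)^2/16,&3/5\le\alpha<1.\end{cases}$$

**Example 2.** The term $kn\ln n$ cannot be omitted. Let $\sigma$ be the direct product of $p$ cyclic groups of order 4. Let each factor act on its own four-element orbit and its own two-element orbit, and add $2p$ fixed positions. Then $n=8p$, the group satisfies (6), and $\mu(\sigma)\ge4p^2$.

Suppose that $\sigma_\varphi=\sigma$. The tuple of a position $c$ in a four-element orbit must contain a position $y$ of the corresponding two-element orbit. Otherwise the transposition of the latter orbit would belong to $\sigma_\varphi$.

Add all the sets $S_a$ to the frame. If the layer of $c$ is free, add also the preimage of $y$ under its embedding. This preserves (7) and prescribes the embedding on the preimage of $S_y$.

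Let $\beta$ fixed positions lie in copies. By Lemma 2 with $D=S_y$ and $D=S_c\setminus S_y$, the two orbits together admit at most $n^\beta\exp O(n)$ choices. The fixed positions admit at most $n^{(2p-\beta)\beta}\exp O(n^2)$ choices. Since $(3p-\beta)\beta\le9p^2/4$, we obtain
$$\ln E(\sigma)\le\tfrac94p^2\ln n+O(n^2).$$

We turn to exact asymptotics. In Lemmas 6–8 the group $\sigma$ is semiregular of fixed order $h$ and has $r$ orbits. Thus $n=hr$; we let $r\to\infty$, and the implied constants may depend on $h$. Put
$$T_b=\binom rb(hb+1)\big((hb)!\big)^{r-b-1},\qquad T(h,r)=\sum_{b=1}^{r-1}T_b.$$
Call a quantity negligible if it is $O(2^{-r/5}T(h,r))$. Since $\ln T(h,r)\ge\frac14hr^2\ln r-O(r^2)$,

(10) any quantity bounded by $r^{3hr^2/16}\exp O(r^2)$ is negligible.

LEMMA 6. The number of $\sigma$-invariant signatures with at least three kinds of layers is negligible.

Proof. Suppose that there are $\kappa\ge3$ kinds, $u$ copies, and $f$ families with more than one layer. Let $\xi$ be as in Lemma 2, and put
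$$z=\kappa+f+\xi,\qquad f'=\max(f-1,0),\qquad b=u+1-f'.$$

1. We first count the frames with these parameters. The orbits can be grouped into layers in at most $2^rr^\xi$ ways, and the cells $C$ chosen in at most $2^n$ ways. The ordered kinds and the families can be specified in at most $\kappa^r(f+1)^r$ ways; this also determines the order of the layers.

A layer has at most $h(\xi+1)$ positions, so the positions $a$ of Lemma 1 admit at most $(h(\xi+1))^r$ choices. The sets $L_c$ admit at most $2^{n\kappa}$ choices. The bijections of cells admit at most $h!$ choices for a layer with one orbit, and $\exp O((m-1)\ln^2n)$ choices for a layer with $m\ge2$ orbits. Altogether there are at most $\exp O(rz)$ frames.

2. There are at most $z$ nontrivial families, since each has several layers, or has a layer with several orbits, or is a whole kind with empty lower parts.

If $f\ge1$, the families with several layers contain $u+f$ layers in all. By log-convexity of the factorial, their product $\prod(hp_i)!$ is largest when one has $b$ layers and the others have two. If $f=0$, then $b=1$. In both cases Lemma 2 bounds the number of choices for each embedding by $(hb)!\exp O(z)$.

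3. Let $\eta$ be the sum of $\lfloor\log_2m\rfloor$ over the founders. There are $r-\xi-u-\kappa$ free layers, so the number of embeddings to be chosen is
$$r-\xi-u-\kappa+\eta=r-b-1-d,\qquad d=f'+\xi+\kappa-\eta-2.$$
Since $\lfloor\log_2m\rfloor\le\min(m-1,m/2)$, we have $\eta\le\xi$ and $\eta\le(\xi+\kappa)/2$. The first inequality gives $d\ge1$. The second gives $z\le2d+6\le8d$.

Consequently, the number of signatures with given $b$ and $d$ is at most
$$\big((hb)!\big)^{r-b-1}\left(\frac{\exp O(r)}{(hb)!}\right)^d.$$
For $b<r/4$ the sum of these bounds is negligible by (10), as $d\le r$. For $b\ge r/4$ their sum over $d\ge1$ is $O(2^{-r}T_b)$. Q.E.D.

**Definition 4.** A signature is two-level if it has exactly two label classes $A$ and $B$, the positions of $B$ have one-element tuples, and the tuple of each $a\in A$ consists of $a$ followed by $\nu\ge1$ positions of $B$.

LEMMA 7. The number of $\sigma$-invariant signatures that are not two-level is negligible.

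Proof. By Lemma 6, we may assume that there are at most two kinds. If all lower parts are empty, the frame determines the signature, and (7) suffices. Otherwise the first kind occupies a set $B$ and has empty lower parts. The second occupies a set $A$ and has nonempty lower parts inside $B$.

We claim that if either kind has cells of size at least 2, then the embeddings for a layer in $A$ with $m$ orbits can be chosen in at most $n^{m|B|/2}$ ways.

If the cells in $B$ have size at least 2, each embedding is determined by at most $|B|/2$ values. If $m\ge2$, at most $m/2$ embeddings are required. A copy, or a founder with $m=1$, requires none.

There remains a free layer with $m=1$ and $|C|\ge2$. Take $g\in\sigma$ with $g\ne1$ and $gc\in C$. The frame specifies $a$ and $a'=\theta_{ac}^{-1}(gc)$. By (3) and (4),
$$\theta_{ac}\theta_{aa'}=\theta_{a,gc}=g\,\theta_{ac}.$$
The permutation $\theta_{aa'}$ is already known, and this equality shows that it has no fixed points. The embedding of $L_a$ is determined by one value on each of its cycles, hence by at most $|B|/2$ values. This proves the claim.

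By (7), the number of signatures covered by the claim is at most $n^{hr^2/8}\exp O(n^2)$, which is negligible. In the remaining signatures all cells are singletons, so they are two-level. Q.E.D.

Call a signature connected if the graph joining each $a$ to the entries of $S_a$ is connected.

LEMMA 8. The number of $\sigma$-invariant two-level signatures is $(1+O(2^{-r/5}))T(h,r)$. All but a negligible number are connected and have group $\sigma$.

Proof. Let $B$ consist of $b$ orbits, and put $v=hb$ and $t=r-b$. By (10), both in the count and in $T(h,r)$ we may assume that $r/4\le b\le3r/4$.

The signature is specified by a sequence of $\nu=v-j$ distinct positions of $B$ for a representative of each orbit in $A$. These sequences are arbitrary, and each signature arises exactly $\nu!$ times. For a given $B$ the count is therefore
$$\sum_{j=0}^{v-1}\frac{(v!/j!)^t}{(v-j)!}=(v!)^{t-1}\left(1+v+\sum_{j=2}^{v-1}\frac{v!}{(v-j)!\,(j!)^t}\right).$$
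The last sum is at most $\sum_{j\ge2}(v2^{-t/2})^j=O(r^22^{-r/4})$. This proves the first assertion and allows us to assume that $j\le1$.

Choose the sequences uniformly and independently. Each completes uniquely to an ordering $\omega_a:\{1,\dots,v\}\to B$, and $\omega_{ga}=g\omega_a$ for $g\in\sigma$. For large $r$, the signature can be disconnected only if all the sequences omit the same position. This has probability at most $v^{1-t}$.

With probability at least $1-n^2/v!$, the orderings $\omega_a$, $a\in A$, are pairwise different. Then $\sigma_\varphi$ acts semiregularly on $A$: an element fixing one position of $A$ fixes $B$ pointwise, and hence fixes $A$ pointwise.

Suppose in this case that $\tau\in\sigma_\varphi\setminus\sigma$. Then $\tau x\notin\sigma x$ for every $x\in A$. Fix $a\in A$, put $a'=\tau a$, choose $c\in A$ outside $\sigma a\cup\sigma a'$, and put $c'=\tau c$. We obtain
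$$\omega_c=\omega_a\omega_{a'}^{-1}\omega_{c'}.$$
For any fixed $a',c,c'$ with $a,a',c'\notin\sigma c$, the right side is independent of $\omega_c$. The probability that some such equality holds is thus at most $n^3/v!$. Q.E.D.

The blocks introduced in [3] carry these lemmas over to groups that are not semiregular.

THEOREM 2. Fix $h\ge1$. Let $\sigma$ be a permutation group with $r$ orbits whose stabilizers are all conjugate and have index $h$ in their normalizers. Then, as $r\to\infty$,
$$N(\sigma)=\big(1+O(2^{-r/5})\big)\sum_{b=1}^{r-1}\binom rb(hb+1)\big((hb)!\big)^{r-b-1}.$$
If $\sigma$ is realizable, the same formula holds for $E(\sigma)$. The implied constant depends only on $h$.

Proof. Since the stabilizers have equal orders, $D_a$ is the set of positions with stabilizer $St_a$, that is, the block of $a$. The blocks partition $S$ and are permuted transitively by $\sigma$.

Fix a block $w=D_a$. Its setwise stabilizer is the normalizer of $St_a$, which induces on $w$ a semiregular group $W$ of order $h$ with $r$ orbits. By (5), a $\sigma$-invariant signature restricts to a $W$-invariant signature on $w$. Conversely, each $W$-invariant signature on $w$ has a unique $\sigma$-invariant extension, given by $\lambda(gx)=\lambda(x)$ and $s(gx,i)=gs(x,i)$. Hence $N(\sigma)=N(W)$, and Lemmas 7 and 8 give the formula.

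For all but a negligible number of these signatures $\varphi$, the restriction to $w$ is connected and has group $W$. Every $\tau\in\sigma_\varphi$ then permutes the blocks, which are the connected components, and agrees on each block with an element of $\sigma$. If $\sigma$ is realizable, (6) gives $\sigma_\varphi=\sigma$. Q.E.D.

COROLLARY. The number $F(n)$ of all functional categories on $n$ positions satisfies
$$F(n)=\big(1+O(2^{-n/5})\big)\sum_{b=1}^{n-1}\binom nb(b+1)(b!)^{n-b-1},$$
$$\ln F(n)=\frac{n^2}{4}\ln\frac{n}{2e}+(1+o(1))\frac{n^2}{16\ln n}.$$
Almost every signature has trivial group and is two-level, and each tuple of its upper level omits exactly one position of $B$. With probability tending to 1, the size of $B$ takes one of two consecutive values, both of the form $n/2+(1+o(1))n/(4\ln n)$.

Proof. Take $\sigma=1$, so that $h=1$ and $r=n$. The first formula and the structural assertions follow from Lemmas 7 and 8, since $j=1$ contributes $b$ times as much as $j=0$.

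For $b=n/2+y$ with $|y|\le n/4$, Stirling's formula gives
$$\ln T_b=\frac{n^2}{4}\ln\frac n{2e}+\frac{ny}{2}-y^2(\ln n+O(1))+O(n\ln n).$$
Maximizing gives the second formula and the location of $b$. In the same range, $T_{b-1}T_{b+1}/T_b^2=O(n^{-2})$. The ratios $T_{b+1}/T_b$ therefore decrease, and at most one of them lies between $n^{-1/2}$ and $n^{1/2}$. Hence two consecutive terms carry all but an $O(n^{-1/2})$ fraction of the sum. Q.E.D.

Since $\mu(1)=\lfloor n^2/4\rfloor$, the corollary also shows that the error $O(n^2)$ in Theorem 1 has the best possible order.

## LITERATURE CITED

1. Yu. I. Zhuravlev, "An algebraic approach to problems of recognition and classification," Probl. Kibern., No. 33, 5-68 (1978).
2. K. V. Rudakov, "Symmetric and functional constraints in the correction problem of heuristic classification algorithms," Cybernetics, 23, 528-533 (1987).
3. D. N. Zorin, "Relationship between homogeneity and independence constraints for classification algorithms," Kibernetika, No. 2, 108-112 (1991).
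4. D. J. Kleitman and B. L. Rothschild, "Asymptotic enumeration of partial orders on a finite set," Trans. Amer. Math. Soc., 205, 205-220 (1975).
5. M. Erné, "Struktur- und Anzahlformeln für Topologien auf endlichen Mengen," Manuscripta Math., 11, 221-259 (1974).
6. P. J. Cameron, "On graphs with given automorphism group," European J. Combin., 1, 91-96 (1980).
7. J. Morris and P. Spiga, "Asymptotic enumeration of Cayley digraphs," Israel J. Math., 242, 401-459 (2021); arXiv:1811.07709.
8. B. Jónsson, Topics in Universal Algebra, Lecture Notes in Math., Vol. 250, Springer, Berlin (1972).
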